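# Low-rank plus sparse approximation of an arbitrary matrix from a few rows and columns

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $n\times n$ matrix is considered that differs from a matrix of rank $r$ by $s$ errors of arbitrary size and position, and by dense noise of Frobenius norm at most $\eta$. Nothing is assumed about incoherence or conditioning. A randomized algorithm is constructed that reads $O(nr\log^6n+n^2/(rs))$ adaptively chosen elements. It returns a matrix of rank at most $r$ whose Frobenius error is $O(\eta\sqrt{\log n})$ outside $O(r^4s\log^{11}n)$ positions. For $s\ge n$ the running time is nearly linear in $n$, and the number of elements read is optimal up to logarithmic factors. When $r$ is fixed and $s$ is proportional to $n$, every method that fixes its mask in advance needs nearly $n^2$ elements for the same guarantee.

**Keywords** Matrix completion · Low rank plus sparse · Cross approximation · Leverage scores · Sublinear algorithms

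**Mathematics Subject Classification** 15A83 · 65F55 · 68W20

## 1 Introduction

Approximating a matrix from a small part of its elements is studied in two forms. In matrix completion, the mask of known elements is given. In cross approximation [1, 2], widely used for integral equations, the algorithm chooses which elements to compute.

Neither approach can succeed for every matrix, since a single nonzero element cannot be found without reading a constant fraction of all positions. The theory therefore restricts the input. Incoherence is assumed for completion [3], for completion with gross errors [4, 5], and for sampled rows and columns [6–8]. Other results require a structure such as positive semidefiniteness [9]. Cross approximations with guarantees for all matrices exist, but computing them requires the whole matrix [10].

Petrov and Zamarashkin [11, problem (16)] posed a relaxed goal. The input is a matrix of rank $r$ with about $\beta n$ erroneous elements. The approximation must keep the rank $r$, but it may disregard several times more elements than are actually wrong. Their analysis assumes that the solution, the iterates and the residuals are incoherent. For their two-mask method it also uses two unproved hypotheses on singular vectors.

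This paper shows that the same relaxation removes the need to restrict the input at all. Let $\mathcal P_\Lambda$ set to zero the elements outside $\Lambda$, and define

$$\operatorname{err}_t(M)=\min_{|\Lambda|\le t}\|(\mathcal I-\mathcal P_\Lambda)M\|_F .$$

The only hypothesis on $Y\in\mathbb R^{n\times n}$ is that, for given $r,s\ge1$ and $\eta>0$,

$$Y=X+\hat S+N,\qquad \operatorname{rank}X\le r,\quad \|\hat S\|_0\le s,\quad \|N\|_F\le\eta. \tag{1}$$

Here $\|\cdot\|_0$ counts nonzero elements.

The main result (Theorem 4.1) is an algorithm that reads $O(nr\log^6n+n^2/(rs))$ elements of $Y$ and, with probability at least $0.9$, finds a matrix $Z$ such that

$$\operatorname{rank}Z\le r,\qquad \operatorname{err}_t(Y-Z)=O\big(\eta\sqrt{\log n}\big),\qquad t=O(r^4s\log^{11}n).$$

The result is of interest even without gross errors. For every matrix, $O(nr\log^6n)$ elements suffice to come within a factor $O(\sqrt{\log n})$ of the truncated SVD outside $O(nr^2\log^{11}n)$ positions.

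The closest results without incoherence are the following.

- Kelner et al. [12] use about $n^{1+o(1)}r$ random elements and reach the noise level on 99% of the rows and columns, with rank $rn^{o(1)}$. Their exceptional set has order $n^2$ elements, and gross errors are not allowed.
- Bringmann, Kolev and Woodruff [13] treat $N=0$, and Song, Woodruff and Zhong [14] treat general elementwise losses. For general $r$, both read the whole matrix and increase the rank by a logarithmic factor. The sublinear algorithms of [13] concern $r=1$ and use additional access, such as lists of the nonzero elements.

No earlier method appears to reach a nearly linear exceptional set from a nearly linear number of elements under (1) alone.

Several known ideas are used. Leverage scores relative to a uniform sample come from Cohen et al. [15]. The regression tools follow the sampling approach of [16, 17]. The choice of columns combines sampling by residuals [18] with the symmetry argument of [13, 14, 19]. The observation that a thin random mask nearly misses the sparse errors, and the plan of first exceeding the target rank and then reducing it, are taken from [11].

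Section 2 collects facts on truncated norms and row sampling. Section 3 builds an approximation of rank $O(r\log^2n)$ from few elements. Section 4 reduces its rank to $r$ and proves the main theorem. Section 5 gives lower bounds, and Section 6 discusses limitations.

## 2 Required concepts

Logarithms are natural unless a base is shown, and $C$ denotes absolute constants. The size $n$ is assumed to exceed an absolute constant. For smaller $n$ the main theorem is trivial, because all positions may be disregarded. Arithmetic is exact, and an SVD of an $n\times d$ matrix is counted as $O(nd^2)$ operations. The notation $\tilde O$ hides powers of $\log n$. Put

$$\theta=\frac1{40\log n},\qquad \mathcal R=\{2^{-k}:\ 0\le k\le\lceil\log_2(100n)\rceil\}.$$

A *sample of rate $p$* contains each index of $[n]=\{1,\dots,n\}$ independently with probability $p$.

### 2.1 Truncated norm

For a vector or a matrix $M$, let $\Phi(M)$ be the sum of $\min(1,x^2)$ over its elements $x$. The function $\min(1,|x|)$ is subadditive, so $\sqrt\Phi$ satisfies the triangle inequality. This remains true if the terms are given nonnegative weights. Directly from the definitions,

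$$\Phi(M)\le t+\operatorname{err}_t(M)^2,\qquad \operatorname{err}_{\Phi(M)}(M)^2\le\Phi(M), \tag{2}$$

$$\operatorname{err}_{t+t'}(M+M')\le\operatorname{err}_t(M)+\operatorname{err}_{t'}(M'). \tag{3}$$

### 2.2 Random row samples

**Lemma 2.1** (Matrix Chernoff bound, [20]) *Let $W_i$ be independent random positive semidefinite matrices, and let $H=\sum_i\mathbb EW_i$ have rank at most $n$. Suppose that each $W_i$ is either deterministic or satisfies $W_i\preceq\theta H$. Then $\sum_iW_i\succeq H/2$ with probability at least $1-n^{-4}$.*

This is the lower tail bound $ne^{-1/(8\theta)}$ that follows from [20, Theorem 1.1]. It is applied on the range of $H$, after each deterministic term has been split into small equal parts.

Let $A\in\mathbb R^{n\times d}$ have rows $a_i^T$. For $S\subseteq[n]$ define

$$G_S=\sum_{i\in S}a_ia_i^T,\qquad \tau_i(S)=\inf\{\tau\ge0:\ a_ia_i^T\preceq\tau G_S\},\qquad \bar\tau_i=\min(1,\tau_i),$$

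where $\inf\emptyset=\infty$. If $\tau_i(S)$ is finite, every $v$ in the column space of $A$ satisfies $v_i^2\le\tau_i(S)\|v_S\|^2$. For $i\in S$ these numbers are the usual leverage scores, so $\sum_{i\in S}\tau_i(S)\le d$.

**Lemma 2.2** (Total leverage, cf. [15]) *For a sample $S$ of rate $p$, $\ \mathbb E\sum_{i=1}^n\bar\tau_i(S)\le2d/p$.*

*Proof* If $\tau=\tau_i(S\setminus\{i\})$, then $\tau_i(S\cup\{i\})=\tau/(1+\tau)$, read as $1$ for $\tau=\infty$. Hence $\bar\tau_i(S)\le2\tau_i(S\cup\{i\})$. By independence,

$$p\,\mathbb E\,\tau_i(S\cup\{i\})=\mathbb E\big[\mathbf 1_{i\in S}\,\tau_i(S)\big].$$

The sum of the right-hand sides over $i$ is at most $d$. □

**Definition 2.1** (*Twin sample*) A twin sample of rate $p<1$ for $A$ is the pair

$$S=S'\cup S'',\qquad I=\{i:\ \tau_i(S')\le\theta\},$$

where $S',S''$ are independent samples of rate $p$. For $p=1$ it is $S=I=[n]$.

**Lemma 2.3** (Control of almost all rows) *A twin sample satisfies $\mathbb E|[n]\setminus I|\le80d\log n/p$. With probability at least $1-n^{-4}$,*

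$$p\,\|(Ax)_I\|^2\le4\|(Ax)_S\|^2\quad\text{for all }x. \tag{4}$$

*Proof* The case $p=1$ is trivial. Otherwise, each $i\notin I$ has $\bar\tau_i(S')>\theta$, and Lemma 2.2 gives the first claim.

Now fix $S'$. The matrix $G_{S'}+G_{S''\cap I}$ has expectation $H=G_{S'}+pG_I$, and each of its random terms is at most $\theta G_{S'}\preceq\theta H$. By Lemma 2.1, with the stated probability,

$$pG_I\preceq H\preceq2(G_{S'}+G_{S''})\preceq4G_S.\qquad\square$$

## 3 Approximation with increased rank

The algorithm of this section keeps a short list of candidate approximations for each column of $Y$. The error of a single column cannot be estimated from a few of its elements. It will nevertheless be possible to create candidates, to compare them, and to find badly approximated columns.

### 3.1 Fitting a column

For $A\in\mathbb R^{n\times m}$ and $p\in\mathcal R$, the procedure $\mathrm{Fit}(A,p)$ draws a twin sample $(S,I)$ of rate $p$. It then puts each $i\in S$ into a set $T$ independently with probability $w_i=\min(1,\tau_i(S)/\theta)$. For a vector $y$ it returns $A\hat x$, where

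$$\hat x\in\arg\min_x\|y-Ax\|_T,\qquad \|u\|_T^2=\sum_{i\in T}u_i^2/w_i .$$

The set $T$ does not depend on $y$, and $\mathbb E|T|\le40m\log n$.

**Lemma 3.1** (Fit with sparse errors) *Let $y=Ax+e+z$ with $\|e\|_0=\sigma$. There is $p\in\mathcal R$, depending only on $\sigma$, such that with probability at least $0.9$*

$$\Phi(y-A\hat x)\le C\big(\|z\|^2+\sigma m\log n\big).$$

*Proof* Take $p=1$ if $\sigma=0$, and $1/(200\sigma)<p\le1/(100\sigma)$ otherwise. Since $\mathbb P(i\in S)\le2p$, Markov's inequality and Lemma 2.3 show that each of the following fails with probability at most $0.02$:

$$S\cap\operatorname{supp}e=\emptyset,\qquad \|z\|_T^2\le100p\|z\|^2,\qquad |[n]\setminus I|\le C\sigma m\log n .$$

Except with probability $2n^{-4}$, both (4) and the inequality $\|(Au)_S\|^2\le2\|Au\|_T^2$ for all $u$ hold. The latter is Lemma 2.1 with $H=G_S$.

On these events $y=Ax+z$ on $T$. The least squares property gives $\|A(\hat x-x)\|_T\le\|z\|_T$, and therefore

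$$\|(A(\hat x-x))_I\|^2\le\frac8p\|z\|_T^2\le800\|z\|^2 .$$

Apply (2), disregarding the positions in $\operatorname{supp}e$ and those outside $I$. □

### 3.2 Choosing between candidates

Suppose that each column $y_j$ of $Y$ has a list of at most $n$ candidates, all in the column space of $A\in\mathbb R^{n\times d}$. Let $h$ be the least odd integer exceeding $31\log n$. The procedure $\mathrm{Select}$ has three steps.

1. For each $p\in\mathcal R$, draw $h$ independent samples of rate $p$. Let $\pi_i$ be the sum of $p\,\bar\tau_i(S)$ over all these rates and samples.
2. Draw $h$ independent sets $T$, each containing every $i$ independently with probability $w_i=\min(1,160\pi_i)$. Each set defines an estimate $\hat\Phi(u)=\sum_{i\in T}\min(1,u_i^2)/w_i$.
3. For each $j$, choose the candidate $z$ with the smallest median of the $h$ values $\hat\Phi(y_j-z)$.

By Lemma 2.2, the expected number of rows of $Y$ that are read is $O(d\log^3n)$.

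**Lemma 3.2** (Selection) *With probability at least $1-n^{-3}$, the chosen candidates $z_j$ satisfy $\Phi(y_j-z_j)\le100\min_z\Phi(y_j-z)$ for all $j$, where the minimum is over the list of column $j$.*

*Proof* Fix $v\ne0$ in the column space of $A$, and put $\varphi=\Phi(v)$ and $g_i=\min(1,v_i^2)$. It will first be shown that, with probability at least $1-2^{-h}$,

$$g_i\le4\varphi\pi_i\quad\text{for all }i. \tag{5}$$

If $\varphi\le1/2$, then $\|v\|^2=\varphi$, and the rate $p=1$ gives $g_i\le\tau_i([n])\varphi\le\pi_i\varphi$. Otherwise choose $p\in\mathcal R$ with $1/(4\varphi)<p\le1/(2\varphi)$. A sample $S$ of this rate has $\mathbb E\Phi(v_S)\le1/2$, so $\|v_S\|<1$ with probability at least $1/2$. If this happens for one of the $h$ samples, then $g_i\le\bar\tau_i(S)\le\pi_i/p$, which gives (5).

Under (5), each estimate $\hat\Phi(v)$ has mean $\varphi$ and variance at most

$$\sum_{0<w_i<1}g_i^2/w_i\le\varphi^2/40 .$$

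By Chebyshev's inequality, $\hat\Phi(v)\ge\varphi/2$ with probability at least $0.9$.

Now let $z_*$ be a best candidate for $y_j$, with $\varphi_*=\Phi(y_j-z_*)$. Let $z$ be a candidate with $\Phi(y_j-z)>100\varphi_*$, and take $v=z-z_*$. Then $\sqrt\varphi>9\sqrt{\varphi_*}$. By Markov's inequality, $\hat\Phi(y_j-z_*)\le10\varphi_*$ with probability at least $0.9$. Hence, with probability at least $0.8$, this bound holds together with

$$\hat\Phi(y_j-z)^{1/2}\ge\sqrt{\varphi/2}-\sqrt{10\varphi_*}>\sqrt{10\varphi_*}.$$

By Hoeffding's inequality, both hold for a majority of the $h$ estimates, except with probability $e^{-0.18h}$. In that case $z$ is not chosen. A union bound over at most $n^2$ pairs $(j,z)$ finishes the proof. □

### 3.3 Adding new columns

**Lemma 3.3** (Columns sampled by weight) *Assume (1). Let $\ell_j\ge0$ have sum $\ell>0$, and put $m=100r|\mathcal R|$. Draw $j_0,\dots,j_m$ independently with probabilities $\ell_j/\ell$, and let $A=[y_{j_1},\dots,y_{j_m}]$. With probability at least $0.9$, there is a representation $y_{j_0}=Ax+e+z$ with*

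$$\|z\|^2\le400\,\eta^2\,\ell_{j_0}/\ell,\qquad \|e\|_0\le200\,ms\,\ell_{j_0}/\ell .$$

*Proof* Say that a column $j$ has class $k\ge0$ if $2^{-k-1}<\ell_j/\ell\le2^{-k}$. Let $X',\hat S',N'$ consist of the columns $j_0,\dots,j_m$ of $X,\hat S,N$. Group the positions $0,\dots,m$ by class. Let $P$ be the block diagonal matrix whose block for each group is the orthogonal projector onto the kernel of the corresponding columns of $X'$. Then $X'P=0$. Write $P_t$ for column $t$ of $P$. The construction is symmetric in the $m+1$ positions.

Each kernel has codimension at most $r$, so each group has at most $2r$ positions with $P_{tt}<1/2$. The classes $k\ge|\mathcal R|$ have total probability at most $0.005$. By symmetry,

$$\mathbb P(P_{00}<1/2)\le0.005+\frac{2r|\mathcal R|}{m+1}\le0.025 .$$

Weights within a class differ by a factor of at most $2$, and a projector does not increase the Frobenius norm. Therefore

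$$\sum_{t=0}^m\frac{\|N'P_t\|^2}{\ell_{j_t}}\le2\sum_{t=0}^m\frac{\|N'_t\|^2}{\ell_{j_t}},\qquad \frac{\|\hat S'P_0\|_0}{\ell_{j_0}}\le2\sum_{t=0}^m\frac{\|\hat S'_t\|_0}{\ell_{j_t}} .$$

The individual terms on the right have expectations at most $\eta^2/\ell$ and $s/\ell$, respectively. Using symmetry in the first inequality gives

$$\mathbb E\frac{\|N'P_0\|^2}{\ell_{j_0}}\le\frac{2\eta^2}{\ell},\qquad \mathbb E\frac{\|\hat S'P_0\|_0}{\ell_{j_0}}\le\frac{4ms}{\ell}.$$

With probability at least $0.9$, both quantities are at most $50$ times these bounds and $P_{00}\ge1/2$. The vector $u=P_0/P_{00}$ then has $u_0=1$ and $X'u=0$. It suffices to take $x=-(u_1,\dots,u_m)^T$, $e=\hat S'u$ and $z=N'u$. □

### 3.4 The iteration

Put

$$m=100r|\mathcal R|,\qquad B=m^2s\log n,\qquad K=\lceil1300\log n\rceil .$$

Multiply $Y$ by $\sqrt B/\eta$, so that $\eta^2=B$. The output is scaled back at the end. The absolute constant $C_*\ge100$ is fixed in the proof below.

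---

**Algorithm 1** Adaptive approximation with sparse errors

1. Give each column the list $\{0\}$, and let $A$ be empty.
2. For $k=1,\dots,K$:
   - (a) Run $\mathrm{Select}$, and let $Z$ be the matrix of chosen candidates, stored in factored form.
   - (b) Draw $\lceil mn^2/(4C_*B)\rceil$ independent uniform positions $(i,j)$. Accept each with probability $\min(1,(Y-Z)_{ij}^2)$.
   - (c) If fewer than $m$ positions are accepted, return $Z$.
   - (d) Read the columns of the first $m$ accepted positions, keeping repetitions. Call this matrix $A_k$ and append it to $A$.
   - (e) For each $p\in\mathcal R$, apply $\mathrm{Fit}(A_k,p)$ to all columns of $Y$, using one common set $T$. Add the results to the lists.
3. Report failure.

---

**Theorem 3.1** (Approximation with increased rank) *For every $Y$, the following statements hold with probability at least $1-n^{-2}$.*

- *If Algorithm 1 returns a matrix $Z$, then $\operatorname{rank}Z=O(r\log^2n)$ and $\operatorname{err}_{CB}(Y-Z)\le C\eta$, where $B=O(r^2s\log^3n)$.*
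- *If (1) holds, the algorithm returns a matrix.*

*In expectation, the algorithm reads $O(r\log^6n)$ rows and columns and $O(n^2/(rs)+\log n)$ further elements, and performs $\tilde O(nr^2)+O(n^2/s)$ operations.*

*Proof* In a given round put $\ell_j=\Phi(y_j-z_j)$ and $\ell=\sum_j\ell_j$. Each position in step (b) is accepted with probability $\ell/n^2$. Conditionally on the number of accepted positions, their columns are independent with probabilities $\ell_j/\ell$.

If $\ell>16C_*B$, the expected number of accepted positions is at least $4m$. If $\ell<C_*B$, it is at most $m/3$. By the scalar Chernoff bounds, except with probability $n^{-4}$, the algorithm continues in the first case and stops in the second. Together with (2) and $\operatorname{rank}Z\le mK$, this gives the first statement.

Assume now (1). Let $\psi_j$ be the least value of $\Phi(y_j-z)$ over the current list of column $j$. Let $\Psi_k$ be the value of $\sum_j\psi_j$ after round $k$. The numbers $\psi_j$ never increase, and $\Psi_0\le n^2$. Call a round *regular* if $\ell_j\le100\psi_j$ for all $j$, if $\ell\ge C_*B$, and if the algorithm does not stop in it.

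Condition on a regular round, and draw an auxiliary index $j_0$ with probabilities $\ell_j/\ell$. By Lemmas 3.3 and 3.1, with probability at least $0.8$ the column $j_0$ receives a candidate $z$ with

$$\Phi(y_{j_0}-z)\le C\big(\eta^2+m^2s\log n\big)\frac{\ell_{j_0}}{\ell}\le\frac{2C}{C_*}\,\ell_{j_0}.$$

Fix $C_*$ so large that the right-hand side is at most $\ell_{j_0}/200$. Since $\psi_{j_0}\ge\ell_{j_0}/100$, such a candidate lowers $\psi_{j_0}$ by at least $\ell_{j_0}/200$. Summing over the values of $j_0$, the expected decrease of $\Psi$ in a regular round $k$ is at least

$$0.8\,\ell/200\ge\Psi_{k-1}/250 .$$

Let $\mathcal E_k$ be the event that the first $k$ rounds are regular. It follows that $\mathbb E[\Psi_k\mathbf 1_{\mathcal E_k}]\le n^2e^{-k/250}$. On $\mathcal E_K$ one has $\Psi_{K-1}\ge C_*B/100\ge1$, and hence $\mathbb P(\mathcal E_K)\le n^{-3}$.

Failure can be reported outside $\mathcal E_K$ only if $\mathrm{Select}$ or the stopping test errs in some round. All the exceptional events together have probability at most $K(n^{-3}+n^{-4})+n^{-3}\le n^{-2}$.

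It remains to count the work. The matrix $A$ has $d\le mK=O(r\log^2n)$ columns. In each round, $\mathrm{Select}$ reads $O(r\log^5n)$ rows and the calls of $\mathrm{Fit}$ read $O(r\log^3n)$ rows, in expectation. Their linear algebra costs $\tilde O(nr^2)$ operations. Step (b) examines $O(n^2/(ms)+\log n)$ positions in total. Each costs $O(m)$ operations, because every candidate is a combination of $m$ columns. □

## 4 Reduction to the target rank

The truncated SVD of the matrix from Theorem 3.1 is not suitable, since its leading singular vectors may come from large errors. Instead, a family of nested submatrices is found, each close to rank $r$. They are then approximated by one matrix. No further elements of $Y$ are read.

### 4.1 Completion of a staircase

**Lemma 4.1** (Staircase completion) *Let $I_1\supseteq\dots\supseteq I_L$ and $J_1\subseteq\dots\subseteq J_L$ be subsets of $[n]$, and put $\Omega=\bigcup_aI_a\times J_a$. Let $\delta_a$ be the Frobenius distance from the submatrix $M[I_a,J_a]$ to the matrices of rank at most $r$. For every $\varepsilon>0$ one can find $U,V\in\mathbb R^{n\times r}$ with*

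$$\|\mathcal P_\Omega(M-UV^T)\|_F\le\Big(\sum_a\delta_a^2\Big)^{1/2}+\varepsilon .$$

*If $M$ is given by factors with $d\ge r$ columns, this takes $O(Lnd^2)$ operations.*

*Proof* Start with $U=V=0$ and $J_0=\emptyset$, and process $a=1,\dots,L$ in order. Let $e_a$ be the Frobenius error after step $a$ on $\Omega_a=\bigcup_{c\le a}I_c\times J_c$, with $e_0=0$.

At step $a$, let $Q$ contain $r$ leading left singular vectors of $M_a=M[I_a,J_a]$, padded with zero columns if $|I_a|<r$. Put $P=QQ^T$ and $D=Q^TU[I_a,:]$. Choose $\omega>0$ with $\omega\|V\|_F\le\varepsilon/L$. Obtain an invertible matrix $D'$ from $D$ by raising all singular values below $\omega$ to $\omega$. With $J'=J_a\setminus J_{a-1}$, set

$$U[I_a,:]:=QD',\qquad V[J',:]^T:=(D')^{-1}Q^TM[I_a,J'].$$

Let $W$ be the matrix on $I_a\times J_a$ that equals the previous approximation in the columns $J_{a-1}$ and equals $M$ in the columns $J'$. On $I_a\times J_a$, the new approximation differs from $PW$ by at most $\varepsilon/L$ in the Frobenius norm. Moreover,

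$$\|M_a-PW\|_F^2=\|M_a-PM_a\|_F^2+\|P(M_a-W)\|_F^2\le\delta_a^2+\|M_a-W\|_F^2 .$$

The last term is exactly the part of $e_{a-1}^2$ that lies in the rows $I_a$. The positions of $\Omega_a$ in the other rows belong to $\Omega_{a-1}$, and their values do not change. Hence

$$e_a\le(e_{a-1}^2+\delta_a^2)^{1/2}+\varepsilon/L ,$$

and the bound follows by induction. Each step needs an SVD of a factored matrix and a few products, which cost $O(nd^2)$ operations. □

The orthogonal accumulation of errors is the same as in the TT-SVD algorithm [21]. The term $\varepsilon$ cannot be omitted, as the partial matrix $\begin{pmatrix}0&1\\1&?\end{pmatrix}$ with $r=1$ shows.

### 4.2 Finding the staircase

The input of the next algorithm is $M=FG^T$ with $F,G\in\mathbb R^{n\times d}$ and $d\ge r$, together with numbers $t\ge1$, $b\ge2$ and $\varepsilon>0$.

---

**Algorithm 2** Rank reduction

1. Let $L$ be the least positive integer with $b^{L-1}\ge400Lt$.
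2. For $a=1,\dots,L$, independently draw a twin sample $(S_a,I^0_a)$ of rate $p_a=b^{1-a}$ for $F$, and a twin sample $(\tilde S_a,J^0_a)$ of rate $q_a=b^{a-L}$ for $G$.
3. Put $I_a=\bigcap_{c\le a}I^0_c$ and $J_a=\bigcap_{c\ge a}J^0_c$.
4. Return the factors $U,V$ of Lemma 4.1.

---

Note that $L=O(1+\log t/\log b)$. By minimality of $L$, also $b^L\le400b^2Lt$.

**Lemma 4.2** (Rank reduction) *Suppose that $\operatorname{err}_t(M-X)\le\delta$ for some $X$ of rank at most $r$. With probability at least $0.97-2Ln^{-4}$,*

$$\operatorname{err}_{t'}(M-UV^T)\le80\sqrt L\,\delta+\varepsilon,\qquad t'=Cb^2L^2d^2t\log^2n .$$

*Proof* First the size of the complement of $\Omega$ is bounded. Put $\gamma=80d\log n$. By Lemma 2.3 and summation of geometric series,

$$\mathbb E|[n]\setminus I_a|\le2\gamma/p_a,\qquad \mathbb E|[n]\setminus J_a|\le2\gamma/q_a .$$

Also $I_1=J_L=[n]$. Let $(i,j)\notin\Omega$, and let $a$ be the last index with $i\in I_a$. Then $j\notin J_a$, so $a<L$ and $i\notin I_{a+1}$. The row and column samples are independent, and therefore

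$$\mathbb E\,|[n]^2\setminus\Omega|\le\sum_{a<L}\frac{4\gamma^2}{p_{a+1}q_a}\le4\gamma^2Lb^L\le1600\gamma^2b^2L^2t .$$

Thus $|[n]^2\setminus\Omega|\le t'$ with probability at least $0.99$.

Next write $M=X+E+N'$ with $\|E\|_0\le t$ and $\|N'\|_F\le\delta$. A given position lies in $S_a\times\tilde S_a$ with probability at most $4p_aq_a=4b^{1-L}$. By the choice of $L$, with probability at least $0.99$ the matrix $E$ vanishes on all these sets.

Assume in addition that (4) holds for all $2L$ twin samples. Then there are matrices $R_a,\tilde R_a$ such that

$$F[I_a,:]=R_aF[S_a,:],\quad G[J_a,:]=\tilde R_aG[\tilde S_a,:],\quad \|R_a\|_2^2\le\frac4{p_a},\quad\|\tilde R_a\|_2^2\le\frac4{q_a}.$$

Consequently $M[I_a,J_a]=R_aM[S_a,\tilde S_a]\tilde R_a^T$. Comparison with $R_aX[S_a,\tilde S_a]\tilde R_a^T$, which has rank at most $r$, gives

$$\sum_a\delta_a^2\le\sum_a\frac{16}{p_aq_a}\,\|N'[S_a,\tilde S_a]\|_F^2 .$$

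The unconditional expectation of the right-hand side is at most $64L\delta^2$. Hence it is at most $6400L\delta^2$ with probability at least $0.99$. Lemma 4.1 completes the proof. □

### 4.3 The complete algorithm

**Theorem 4.1** (Approximation from few elements) *There are an absolute constant $C$ and a randomized algorithm with the following property. The input consists of $r,s,\eta$, a parameter $2\le b\le n$, and access to the elements of a matrix $Y$ satisfying (1). With probability at least $0.9$, the algorithm returns $U,V\in\mathbb R^{n\times r}$ such that*

$$\operatorname{err}_t(Y-UV^T)\le C\eta\sqrt{\frac{\log n}{\log b}},\qquad t=Cb^2r^4s\log^{11}n .$$

*It reads $O(nr\log^6n+n^2/(rs))$ elements and performs $\tilde O(nr^2)+O(n^2/s)$ operations.*

*Proof* If $t\ge n^2$, return zero. Otherwise run Algorithm 1 and call its output $M$. It is given by factors with $d=O(r\log^2n)$ columns, padded with zeros if necessary. By Theorem 3.1 and (3),

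$$\operatorname{err}_{CB}(Y-M)\le C\eta,\qquad \operatorname{err}_{CB+s}(M-X)\le(C+1)\eta .$$

Apply Algorithm 2 with sparsity parameter $CB+s$ and $\varepsilon=\eta$. Then $L=O(\log n/\log b)$. By Lemma 4.2 and (3), the error of $UV^T$ as an approximation of $Y$ is $O(\eta\sqrt L)$ outside

$$O(b^2L^2d^2B\log^2n)=O(b^2r^4s\log^{11}n)$$

positions, with probability at least $0.95$.

Finally, abort if the number of elements read or of operations exceeds $100$ times the bound on its expectation. This adds at most $0.02$ to the failure probability. □

The choice $b=2$ gives the result stated in the introduction. The choice $b=n^\alpha$, with fixed $0<\alpha\le1$, gives a constant error factor at the price of $n^{2\alpha}$ times more exceptional positions.

In the setting of [11], $s=O(\beta n)$ with constant $\beta$. The factors are then found in $\tilde O(nr^2)$ operations, for every low-rank part and every placement of the errors. If the sparse part is also wanted, one pass over $Y$ finds the $t$ largest residuals in absolute value.

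**Corollary 4.1** (Approximation without gross errors) *Let $Y$ be any matrix, and let $\eta>0$ be at least the Frobenius error of its rank-$r$ truncated SVD. From $O(nr\log^6n)$ elements one can find, with probability at least $0.9$, a matrix of rank at most $r$ with error $O(\eta\sqrt{\log n})$ outside $O(nr^2\log^{11}n)$ positions.*

*Proof* For $r^2>n$ there is nothing to prove. Otherwise take $b=2$ and $s=\lceil n/r^2\rceil$. □

**Remark 4.1** The noise level need not be known. Let $\eta_*$ be the infimum of the values $\eta$ for which (1) holds. Suppose that a tolerance $\eta_0>0$ and a bound $\eta_1>\max(\eta_*,4\eta_0)$ are given.

Run Algorithm 1 by bisection on the grid $2^k\eta_0$, moving down when it returns a matrix and up when it fails. Except with probability $n^{-2}$ per run, a failure implies $\eta\le\eta_*$, and a returned matrix satisfies the bound of Theorem 3.1. After $O(\log\log(\eta_1/\eta_0))$ runs, this yields $M$ with $\operatorname{err}_{CB}(Y-M)\le C\max(\eta_*,\eta_0)$.

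Algorithm 2 does not use $\delta$. With $\varepsilon=\eta_0$, it therefore gives the bound of Theorem 4.1 with $\max(\eta_*,\eta_0)$ in place of $\eta$.

## 5 Lower bounds

The following bounds hold without noise or gross errors, and for outputs of any rank. They apply to the guarantee of Theorem 4.1 by taking $\eta$ small.

**Theorem 5.1** (Necessary number of elements) *Let $1\le r\le n$ and $1\le t\le n^2/100$. Suppose that a randomized algorithm reads at most $q$ elements. Suppose also that, for every $Y\in\{0,1\}^{n\times n}$ of rank at most $r$, it returns $Z$ with $\operatorname{err}_t(Y-Z)<1/2$ with probability at least $2/3$. Then*

$$q\ge\max\Big\{\frac{nr}2,\ \frac{n^2}{13t}\Big\}.$$

*If the positions are chosen before any value is seen, then, even for $r=1$,*

$$q\ge\frac{n^3}{12(n+10t)} .$$

*Proof* Round $Z$ to zeros and ones. On success, at most $t$ elements are then wrong. For each random input below, the algorithm may be taken to be deterministic, by averaging.

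*First bound.* Take an $n\times r$ matrix of independent fair bits, repeat each column $\lfloor n/r\rfloor$ times, and pad with zero columns. On success, majority decoding recovers all but $2t/\lfloor n/r\rfloor\le nr/25$ of the bits. If $q<nr/2$, more than $nr/2$ bits are unseen. With probability at least $1/2$, at least half of these are decoded wrongly, so the success probability is at most $1/2$.

*Second bound.* Put $k=\lfloor\sqrt t\rfloor+1$. There are $\nu=\lfloor n/k\rfloor^2\ge0.16n^2/t\ge16$ disjoint blocks of size $k\times k$. Let $Y$ be the indicator of a uniformly chosen block. Two such matrices differ in more than $2t$ positions, so one output is correct for at most one of them. Along the run in which all answers are zero, at most $q$ blocks are touched. The success probability is thus at most $(q+1)/\nu$, which gives $q\ge\nu/2$.

*Fixed mask.* Put $k=\lceil10t/n\rceil$ and choose uniformly one of $\lfloor n/k\rfloor$ disjoint groups of $k$ rows. Fill these rows with a common vector of $n$ independent fair bits, and the other rows with zeros. On success, majority decoding within the group recovers all but $2t/k\le n/5$ of the bits.

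If the mask has at most $n/2$ positions in the group, at least $n/2$ bits are unseen, and the success probability is at most $1/2$. Hence the mask has more than $n/2$ positions in at least a third of the groups. It follows that

$$q\ge\frac n6\Big\lfloor\frac nk\Big\rfloor\ge\frac{n^2}{12k}\ge\frac{n^3}{12(n+10t)} .\qquad\square$$

## 6 Discussion

Consider fixed $r$ and $s$ proportional to $n$, as in [11]. By Theorems 4.1 and 5.1, $n^{1+o(1)}$ adaptively chosen elements are necessary and sufficient for an exceptional set of size $n^{1+o(1)}$, while a fixed mask needs $n^{2-o(1)}$. Some restriction on the input, such as incoherence, is therefore unavoidable for this guarantee with sparse random masks. It is unnecessary when elements can be computed on demand, as for integral equations.

The result has several limitations.

- It concerns a new method. It neither proves nor refutes Assumptions 4.1 and 4.2 of [11].
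- Only the low-rank factors are obtained in sublinear time. Isolated errors cannot be located without reading a constant fraction of the matrix.
- The element count is optimal up to logarithms for $s\ge n/r^2$, provided $t\le n^2/100$. For smaller $s$, a gap of up to $\tilde O(r^3)$ remains. The factors $r^4$ and $\sqrt{\log n}$ are not claimed to be optimal.
- The constants are large, no numerical experiments were performed, and rounding errors were not analyzed. In particular, $UV^T$ may have very large elements on the exceptional set.
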